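# Recovering Manifold Structure Despite Arbitrarily Many Shortcut Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortcut in a nearest neighbor graph is an edge whose endpoints are far apart on the data manifold. Existing guarantees for removing shortcuts assume that they are random or rare. We let an adversary who sees the data add any number of them, with any lengths. We prove that the geodesic metric and the diffeomorphism type of a generic submanifold, of any dimension and codimension, can still be recovered. The true edges may be a vanishing fraction of the graph, and their lengths may be noisy. For every manifold, generic or not, curvature can be recovered at almost all sample points. For uniform samples from a manifold of known volume, this gives the Euler characteristic. In the worst case no other topological information survives: once more than a third of the edges at a vertex may be shortcuts, a diffeomorphism invariant is recoverable if and only if it is a function of the Euler characteristic.

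## 1 Introduction

Isomap, spectral embeddings and persistent homology read the geometry of a data manifold off a nearest neighbor graph. A single edge between distant parts of the manifold can change what they report.

Saidi, Hickok and Blumberg (2025) gave a geometric definition of such *shortcut edges* and proposed ORC-ManL, which prunes them using Ollivier-Ricci curvature. Their analysis of shortcuts sends the noise to zero at a fixed connection radius, and in that limit shortcuts eventually cease to exist. This leaves open the question behind their method: how much of the manifold is determined by a graph that does contain shortcuts?

We study this question with no assumption on how the shortcuts arise or how many there are. One might expect an unlimited adversary to be able to draw a second manifold over the first. The obstacle is that a compact manifold contains only boundedly many mutually distant points. Every clique of the corrupted graph is therefore a union of boundedly many cliques of true edges. If the lengths in a large clique fit a smooth surface, its true edges force that surface to have the true curvature.

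Curvature then serves as an address. When distant points of the manifold have different local shapes, it tells us which cliques belong next to each other. When distant points have the same shape, the adversary may be able to cut the manifold open and glue it back differently. We determine exactly which topological invariants survive this.

### 1.1 Contributions

We give an algorithm that estimates curvature and the Euler characteristic under arbitrary shortcuts (Theorem 3.1). It recovers the geodesic metric and the diffeomorphism type whenever no two distant points have congruent Taylor expansions (Theorem 3.2), a condition that holds generically. We then classify the invariants that can be recovered for all manifolds (Theorem 3.3). No lower bound on the separation between branches of the manifold is needed, and self-intersections are allowed.

### 1.2 Related Work

**Graph Pruning.** Besides ORC-ManL, the closest results concern random shortcuts. Parthasarathy et al. (2017) recover graph distances within a factor of two from an Erdős–Rényi perturbation by counting common neighbors. Saidi, Hickok, Rieck and Blumberg (2025) show that random edges between components have negative curvature. Iwasaki et al. (2026) run the ORC-ManL scheme with another curvature. Espuny Díaz et al. (2024) consider an adversary who deletes edges, and show that connectivity survives the loss of any fixed fraction below one half at each vertex.

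**Geometry from Noisy Distances.** Fefferman et al. (2019, 2025) and Huang et al. (2026) reconstruct Riemannian metrics from randomly perturbed distances or random graphs. Hayashi et al. (2026) estimate the Euler characteristic of a surface from an uncorrupted geometric graph. These models have no adversarial edges. Recognizing a point by its differential invariants is a classical idea, used in computer vision by Calabi et al. (1998). Tinarrage (2019) uses tangent spaces in a related way to separate the branches of an immersion.

**Cutting and Pasting.** Karras et al. (1973) showed that the Euler characteristic is the universal additive invariant of unoriented manifolds under cutting and pasting. We need a version with gluing maps of finite order and with no additivity assumption. Its proof adapts their surgery argument and the fibering theorem of Conner and Floyd (1965), using manifolds of Stong (1973).

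## 2 Background and Definitions

### 2.1 Differential and Riemannian Geometry

**Manifolds.** Let $M$ be a nonempty closed smooth manifold of dimension $m\ge1$, immersed in some $\mathbb R^D$. It need not be connected or orientable. Its geodesic distance $d_M$ is infinite between components.

**Distant Points.** Let $r_0$ be the minimum radius of curvature of the geodesics of $M$, and put $L=(\pi+1)r_0$. Two points are *far* if $d_M(p,q)>L$. This is the threshold in the definition of a shortcut by Saidi, Hickok and Blumberg. By compactness, a set of pairwise far points has at most some number $N_M$ of elements.

By Schur's comparison theorem, a geodesic of length $d\le2\pi r_0$ has chord at least $2r_0\sin(d/2r_0)$. Hence for small $\epsilon$, points that are not far and satisfy $\|p-q\|\le\epsilon$ have
$$d_M(p,q)\le \ell:=2r_0\arcsin(\epsilon/2r_0)=\epsilon+O(\epsilon^3).\tag{1}$$

**Local Shape.** Fix an order $j\ge2$. Let $c$ be the number of monomials in $m$ variables with degree between $2$ and $2j-2$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^c$ built from these monomials. All polynomials carry the $L^2$ norm of the unit ball.

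Near $p$, the manifold is a graph over $T_pM$. The coefficients of the Taylor polynomial of degree $2j-2$ of this graph span at most $c$ normal directions. So that polynomial is an element $\phi_p\in\mathcal P$, defined up to the action of $O(m)\times O(c)$. We compare shapes by the pseudometric
$$\Delta(\phi,\psi)=\min_{g\in O(m)\times O(c)}\big\|\text{terms of degree at most } j \text{ in }\phi-g\psi\big\|.$$
For $j=2$, this compares second fundamental forms.

If a submanifold is a graph of slope at most one over some other plane, its shape is obtained by a rotation and an inversion of power series. The shape is therefore a $\Delta$-Lipschitz function of the first $j$ derivatives of that graph, with a constant polynomial in their size. In particular, $p\mapsto\phi_p$ is Lipschitz.

The Gauss equation and the Chern–Gauss–Bonnet theorem give an invariant polynomial $e$ in the quadratic terms of $\phi$, zero for odd $m$, such that
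$$\chi(M)=\int_M e(\phi_p)\,dp.\tag{2}$$

> **Definition 2.1.** $M$ is *$j$-asymmetric* if $\Delta(\phi_p,\phi_q)>0$ whenever $d_M(p,q)\ge L$.

> **Proposition 1.** Among the smooth immersions of a closed $m$-manifold in $\mathbb R^D$, a residual set is $4$-asymmetric. Order $3$ suffices if $m\ge2$, and order $2$ suffices if also $D\ge m+3$. Every connected real-analytic embedded submanifold with no nontrivial Euclidean symmetry is $j$-asymmetric for some $j$.

### 2.2 Nearest Neighbor Graphs and Adversarial Connectivity

Draw $X_1,\dots,X_n$ independently from a density on $M$ that is bounded away from zero and infinity. The *clean graph* $G_0$ joins $a$ and $b$ if $\|X_a-X_b\|\le\epsilon$ and the two points are not far. Each clean edge has a recorded length
$$w_{ab}=(1+\xi_{ab})\|X_a-X_b\|.$$
The errors $\xi_{ab}$ are i.i.d., independent of the points, centered, and bounded in absolute value by $s\in[0,1]$. The case $s=0$ is that of exact lengths. We put $w_{aa}=0$.

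> **Definition 2.2.** A *corruption* $G$ is obtained from $G_0$ by adding any set of edges between far points, with any recorded lengths. The added edges are *shortcuts*. It is an *$\eta$-corruption* if, at every vertex, at most a fraction $\eta$ of the edges of $G$ are shortcuts.

Thus $\eta=1$ imposes no restriction. The ordinary $\epsilon$-radius graph is one corruption of $G_0$. We write $\mathcal N_0[a]$ and $\mathcal N[a]$ for closed neighborhoods in $G_0$ and $G$, and call a clique of $G_0$ a *clean clique*.

### 2.3 Ollivier-Ricci Curvature and Unweighted Graphs

ORC-ManL uses the curvature $\kappa(a,b)=1-W_1(\mu_a,\mu_b)$ of Ollivier (2009). Here $\mu_a$ and $\mu_b$ are uniform on the other neighbors of $a$ and $b$, and transport is measured in hops. The method removes an edge only if $\kappa$ is below a threshold, which is negative in the published experiments.

One shortcut per vertex defeats any fixed negative threshold. In a uniform sample, take two vertices whose neighborhoods are far from each other. Add the edge $ab$ and a maximum matching between the neighborhoods. All but $o(1)$ of the mass can then be moved in one hop, and the rest in three, so $\kappa(a,b)\ge-o(1)$.

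With unlimited shortcuts, every method that ignores lengths fails.

> **Proposition 2.** Any two closed connected Riemannian $m$-manifolds of unit volume have isometric embeddings with the following property. For small $\epsilon$, their uniform samples can be coupled so that a corruption of one and a corruption of the other have the same edges.

## 3 Method and Theoretical Results

Put $\Lambda=n\epsilon^m$, the order of the clean degrees. As $n\to\infty$ we assume:

1. (*Radius criterion*) $\epsilon\to0$ and $\Lambda/\log n\to\infty$.
2. (*Noise criterion*) $s^2/(\Lambda\epsilon^{4j-4})\to0$.

The second condition is empty for exact lengths. For errors of constant relative size and $j=2$, it reads $n\epsilon^{m+4}\to\infty$. Together the conditions say that
$$\Theta:=\epsilon+\sqrt{\frac{\log n}{\Lambda}}+\frac{s}{\epsilon^{2j-2}\sqrt\Lambda}\longrightarrow0.$$

The algorithm has an integer accuracy parameter $K$ with $K_0\le K\le\log(1/\Theta)$. The constant $K_0$ and all implied constants depend only on $M$, the density and $j$. The choice $K=\lfloor\log(1/\Theta)\rfloor$ requires no knowledge of $K_0$. Put $k=K^3$ if $s=0$, and $k=\lfloor\Lambda/K\rfloor$ otherwise. For large $n$, we have $K^3\le k\le\Lambda/K$.

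> **Definition 3.1.** A *patch* is a $k$-clique $S$ of $G$ for which there are a polynomial $\phi_S\in\mathcal P$ with $\|\phi_S\|\le K$ and points $(u_a)_{a\in S}$ in the unit ball of $\mathbb R^m$ with two properties.
>
> - (*Fit*) With $Y_a=(\epsilon u_a,\phi_S(\epsilon u_a))$, the matrix $\big(w_{ab}-\|Y_a-Y_b\|\big)_{a,b\in S}$ has operator norm at most $K^2\Theta\epsilon^{2j-1}k$.
> - (*Spread*) For every real polynomial $f$ of degree at most $j$ and norm one, at most $k/(2K)$ vertices $a\in S$ have $|f(u_a)|\le K^{-3j}$.

**Algorithm 1.** *Input:* $G$ with its lengths, and $m,\epsilon,s,j,K$.

1. List the patches, fixing one polynomial $\phi_S$ for each.
2. Choose any maximal family $\mathcal F$ of disjoint patches. Let $\hat\chi$ be the integer nearest to $\frac kn\sum_{S\in\mathcal F}e(\phi_S)$.
3. Form a graph $H$ on the set of all patches. Join $S$ and $S'$ if $\Delta(\phi_S,\phi_{S'})\le3/K$ and some clique of $G$ contains at least $3k/4$ vertices of each.
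4. Return the shapes $\phi_S$, the integer $\hat\chi$, and $\epsilon$ times the hop metric $d_H$.

Below, "with high probability" refers to the sample and the errors $\xi_{ab}$. On an event of probability tending to one, the conclusion holds for all corruptions at once. Proofs are in Appendix A.

Our first theorem says that the adversary cannot forge curvature. It needs no asymmetry.

> **Theorem 3.1 (Curvature Under Arbitrary Shortcuts).** With high probability, the following hold for every corruption.
>
> 1. In every patch $S$, all but $O(k/K)$ vertices $a$ satisfy $\Delta(\phi_S,\phi_{X_a})\le1/K$.
> 2. The family $\mathcal F$ covers all but $O(n/K)$ vertices.
> 3. If $M$ has unit volume and the sample is uniform, then $\hat\chi=\chi(M)$.

When local shapes distinguish distant points, the patches assemble into the manifold.

> **Theorem 3.2 (Recovery Under Arbitrary Shortcuts).** Let $M$ be $j$-asymmetric. With high probability, for every corruption there is a map $p$ from the patches to $M$, with $\epsilon$-dense image, such that
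> $$\epsilon\, d_H(S,S')=d_M\big(p(S),p(S')\big)+O\big(K^{-1/(2m)}\big)$$
> for all patches $S,S'$. One side is infinite exactly when the other is. If $K\to\infty$, the diffeomorphism type of $M$ is also recovered with high probability.

By Proposition 1, this applies to generic manifolds in every dimension and codimension. Our last theorem describes what can be guaranteed without genericity.

An *invariant* is any function $I$ on the diffeomorphism classes of nonempty closed $m$-manifolds. Call it *$\eta$-recoverable* if one sequence of estimators has the following property: for every embedded $M$ of unit volume, sampled uniformly, with high probability the estimator returns $I(M)$ on every $\eta$-corruption. Running time is unrestricted, and we take $j=2$ in the noise criterion.

> **Theorem 3.3 (Only the Euler Characteristic Survives).** Let $1/3<\eta\le1$. An invariant is $\eta$-recoverable if and only if it is a function of the Euler characteristic.

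In this range no individual Betti number is recoverable, and in odd dimensions only constant invariants are. This holds even with exact lengths. An elementary count of common neighbors, of the kind used by Parthasarathy et al. (2017) and Espuny Díaz et al. (2024), shows that the range cannot be extended below $1/3$.

> **Proposition 3.** For $\eta<1/3$, every invariant is $\eta$-recoverable.

> **Remark 1.** With exact lengths and constant $K$, Algorithm 1 solves polynomially many semialgebraic problems of bounded size. For a given $M$ and any fixed accuracy, it therefore runs in polynomial time in the real-number model, though the exponent is large. With noisy lengths we claim no efficient implementation.

> **Remark 2.** Some normalization of volume is needed to recover $\chi$. A sample from two disjoint congruent copies of $M$ can be corrupted into the clean graph of one copy.

## 4 Conclusion

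No number of shortcuts can hide a generic manifold, provided the true edges carry length information. For arbitrary manifolds, the Euler characteristic is all that can be guaranteed once the fraction of shortcuts may exceed one third.

These results concern what the graph determines, and Algorithm 1 is not a practical replacement for ORC-ManL. We use $\epsilon$-radius graphs, and our noise perturbs lengths while the points stay on the manifold. We do not treat the tubular noise model of Saidi, Hickok and Blumberg. Theorem 3.3 allows disconnected manifolds. Its obstruction also occurs among connected ones, such as the torus and the Klein bottle, but we have not classified invariants of connected manifolds alone.

## A Appendix: Proofs

Throughout, $K_0$ and then $n$ are taken sufficiently large. We put $r=\epsilon K^{-1/(2m)}$, so that $r\le\epsilon/4$.

### A.1 Theorems 3.1, 3.2 and 3.3

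The first two proofs take place on the event of Lemma A.2. They use three facts: every clique splits into boundedly many clean cliques (Lemma A.1), large clean cliques contain patches (Lemma A.3), and a large clean part of a patch determines its shape (Lemma A.4).

*Proof of Theorem 3.1.* By Lemma A.1, a patch $S$ splits into at most $N_M$ clean cliques, which we call its classes. Call a class *large* if it has at least $k/K$ vertices. The other classes contain at most $N_Mk/K<k/4$ vertices in total. Lemma A.4 applies to every vertex of a large class. This proves part 1.

Cover $M$ by $O(\epsilon^{-m})$ sets of geodesic diameter at most $\epsilon$. In each set, the vertices not covered by $\mathcal F$ form a clean clique. By maximality and Lemma A.3, there are fewer than $\Lambda/K$ of them. Summing over the sets proves part 2.

By part 1, every $\phi_S$ is within $1/K$ of a true shape. So $e(\phi_S)=O(1)$, and $e(\phi_S)=e(\phi_{X_a})+O(1/K)$ for all but $O(k/K)$ vertices $a\in S$. Together with part 2, this gives
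$$\frac kn\sum_{S\in\mathcal F}e(\phi_S)=\frac1n\sum_{a=1}^ne(\phi_{X_a})+O(1/K).$$
By (2) and the law of large numbers, the right side is within $1/2$ of $\chi(M)$ with high probability. ∎

*Proof of Theorem 3.2.* By compactness there is $g>0$ such that $\Delta(\phi_p,\phi_q)\ge g$ for all far pairs. Take $K_0>5/g$.

Two large classes of one patch would contain far points whose shapes differ by at most $2/K$. So each patch has exactly one large class, its *core*, and the core has more than $3k/4$ vertices. Let $p(S)$ be the position of any vertex in the core.

**Lower bound.** Let $S_0,\dots,S_h$ be a path in $H$. Each step has a witnessing clique from line 3 of the algorithm. Inside $S_t$, the core and the at most two adjacent witnessing cliques each omit at most $k/4$ vertices. Choose a vertex $a_t$ in their intersection.

The vertices $a_t$ and $a_{t+1}$ lie in a common clique of $G$, and their true shapes differ by at most $1/K+3/K+1/K<g$. So they are not far, and they are either equal or joined by a clean edge. By (1),
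$$d_M(p(S_0),p(S_h))\le(h+2)\ell.\tag{3}$$

**Upper bound.** For $q\in M$, the sample points within geodesic distance $r$ of $q$ form a clean clique. By Lemmas A.2(c) and A.3, it contains a patch $S(q)$. Since $d_M(p(S(q)),q)\le r$, the image of $p$ is $\epsilon$-dense.

Suppose the cores of two patches together form a clean clique. Then their shapes differ by at most $2/K+O(\epsilon)\le3/K$, so the patches are equal or adjacent in $H$. This applies to $S(q)$ and $S(q')$ whenever $d_M(q,q')\le\epsilon-2r$.

It also applies to an arbitrary patch $S$ and a suitable $S(q)$. Project the core of $S$ to the tangent plane at $p(S)$. The projection has diameter at most $\epsilon$, so by Jung's theorem it lies in a ball of radius $\epsilon/\sqrt2$. Let $q$ be the point of the local sheet of $M$ over the center of this ball. Every core point is within $\epsilon/\sqrt2+r+O(\epsilon^3)<\epsilon$ of every point of $S(q)$.

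Subdividing a minimizing geodesic now gives
$$d_H(S,S')\le\frac{d_M(p(S),p(S'))+O(\epsilon)}{\epsilon-2r}+3.\tag{4}$$
The components of $M$ have bounded diameter, and $\epsilon\le\Theta\le e^{-K}$. So (3) and (4) give the stated error. Lemma A.5 gives the diffeomorphism type. ∎

For the third theorem we need a restricted form of cutting and pasting. Let $W$ be a compact $m$-manifold with boundary $\Sigma$. For a smooth involution $\alpha$ of $\Sigma$ without fixed points, let $W_\alpha$ be the closed manifold obtained by gluing each $x\in\Sigma$ to $\alpha x$.

Given two such involutions, we say that $W_\alpha$ and $W_\beta$ differ by a *regluing* if $\alpha\beta$ has finite order and no fixed points. Let $\sim$ be the equivalence relation on diffeomorphism classes generated by regluings.

*Proof of Theorem 3.3.* Functions of $\chi$ are recoverable by Theorem 3.1, with $K=\lfloor\log(1/\Theta)\rfloor$.

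Conversely, let $I$ be $\eta$-recoverable with $\eta>1/3$. If two manifolds differ by a regluing, Lemma A.6 embeds them and couples their samples so that, with high probability, they have a common $\eta$-corruption. With high probability the estimator is correct for both manifolds on this one input. So $I$ takes the same value on both, and hence is constant on $\sim$-classes. By Lemma A.7, it is a function of $\chi$. ∎

### A.2 Lemmata

> **Lemma A.1.** Every clique of a corruption is a disjoint union of at most $N_M$ clean cliques, and vertices in different ones are far.

*Proof.* If $ab$ and $bb'$ are clean edges of the clique, then $d_M(X_a,X_{b'})\le2\ell<L$ by (1). So $ab'$ is not a shortcut. Being equal or joined by a clean edge is therefore an equivalence relation on the clique. Vertices in different classes are joined by shortcuts, so they are far. ∎

Fix a vertex $i$. For $a\in\mathcal N_0[i]$, let $\epsilon u'_a$ be the component of $X_a-X_i$ tangent to $M$ at $X_i$. Put $Y'_a=(\epsilon u'_a,\phi_{X_i}(\epsilon u'_a))$.

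> **Lemma A.2.** With high probability, the following hold for all $i$.
>
> (a) For every clean clique $C\subseteq\mathcal N_0[i]$ with $|C|\le k$, the matrix $(w_{ab}-\|Y'_a-Y'_b\|)_{a,b\in C}$ has operator norm $O(K\Theta\epsilon^{2j-1}k)$.
>
> (b) For every polynomial $f$ of degree at most $j$ and norm one, only $O(\Lambda/K^3)$ vertices $a\in\mathcal N_0[i]$ have $|f(u'_a)|\le K^{-3j}$.
>
> (c) Every geodesic ball of radius $r$ contains at least $\Lambda/K$ sample points.

*Proof.* By the Chernoff bound, all the sets $\mathcal N_0[i]$ have size of order $\Lambda$.

(a) Over the tangent ball of radius $\epsilon$, the graph of $M$ has slope $O(\epsilon)$ and its Taylor remainder has slope $O(\epsilon^{2j-2})$. Dropping the remainder changes the squared distance between the points over $v$ and $v'$ by $O(\epsilon^{2j-1}\|v-v'\|^2)$. Both distances are at least $\|v-v'\|$, so
$$\|X_a-X_b\|=\|Y'_a-Y'_b\|+O(\epsilon^{2j}).$$
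These errors contribute $O(\epsilon^{2j}k)$ to the operator norm, which suffices because $\epsilon\le\Theta$.

If $s>0$, condition on the points. Form the matrix of measurement errors on $\mathcal N_0[i]$, with zeros at non-edges. It is symmetric, with independent centered entries bounded by $s\epsilon$ above the diagonal. Its norm is $O(s\epsilon\sqrt\Lambda)$ with probability at least $1-4e^{-\Lambda}$ (Vershynin, 2018, Section 4.4). The bound passes to every principal submatrix, and
$$s\epsilon\sqrt\Lambda\le\Theta\epsilon^{2j-1}\Lambda=O(K\Theta\epsilon^{2j-1}k).$$
Take a union bound over $i$.

(b) Given $X_i$ and the set $\mathcal N_0[i]$, the points $u'_a$ with $a\ne i$ are i.i.d. with bounded density on the unit ball. The set $\{|f|\le h\}$ has volume $O(h^{1/j})$ in that ball (Carbery and Wright, 2001). These sets form a class of bounded VC dimension. With probability $1-n^{-2}$, their empirical frequencies are therefore uniformly within $O(\sqrt{\log n/\Lambda})=O(K^{-3})$ of their probabilities. Take $h=K^{-3j}$ and a union bound.

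(c) A ball of radius $r/2$ has expected count of order $\Lambda/\sqrt K$. This exceeds $2\Lambda/K$, which is much larger than $\log n$. Apply the Chernoff bound to the balls centered on an $r/2$-net. ∎

> **Lemma A.3.** Every clean clique $R$ with at least $\Lambda/K$ vertices contains a patch.

*Proof.* Take $i\in R$. By Lemma A.2(b), each set $\{|f|\le K^{-3j}\}$ contains a fraction $O(K^{-2})$ of the points $u'_a$ with $a\in R$. By the VC inequality for a random subset, some $S\subseteq R$ of size $k$ reproduces all these fractions within $O(k^{-1/2})=O(K^{-3/2})$. So $S$ is spread. With $\phi_S=\phi_{X_i}$, it fits by Lemma A.2(a). ∎

The next lemma is the geometric heart of the argument. The adversary chooses $C$, so the proof uses nothing about how $C$ was selected.

> **Lemma A.4.** Let $S$ be a patch and let $C\subseteq S$ be a clean clique with $|C|\ge k/K$. Then $\Delta(\phi_S,\phi_{X_i})\le1/K$ for every $i\in C$.

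*Proof.* Write $\nu$ for any quantity of size $O(K^A\Theta^B)$, where $A,B>0$ depend only on $m$ and $j$. Since $K\le\log(1/\Theta)$, we have $\nu=o(1/K)$. Let $\|\cdot\|_C$ denote the root mean square over $a\in C$.

The exceptional vertices in the spread condition are at most half of $C$. So every polynomial $f$ of degree at most $j$ satisfies
$$\|f\|\le2K^{3j}\|f(u_a)\|_C.\tag{5}$$
The same holds for vector-valued polynomials, coordinate by coordinate.

**Step 1: the fitted and true configurations are nearly congruent.** Let $d$ and $d'$ be the distance matrices of $(Y_a)_{a\in C}$ and $(Y'_a)_{a\in C}$. Their entries are at most $3\epsilon$. The fit condition and Lemma A.2(a) give
$$\|d-d'\|_{\rm op}\le\nu\epsilon^{2j-1}|C|.$$

Euclidean distance is of negative type. Thus $d_{ab}=d_{ia}+d_{ib}-P_{ab}$, where $P$ is positive semidefinite with diagonal at most $6\epsilon$. By Schur's inequality, entrywise multiplication by $P$ increases operator norms by a factor of at most $6\epsilon$. For $d$ the factor is therefore at most $12\epsilon$, and likewise for $d'$. Writing $\circ$ for the entrywise product, we obtain
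$$\|d\circ d-d'\circ d'\|_{\rm op}=\|(d+d')\circ(d-d')\|_{\rm op}\le\nu\epsilon^{2j}|C|.$$

Let $Z$ and $Z'$ have the centered configurations as their rows. The Gram matrices $\Gamma=ZZ^\top$ and $\Gamma'=Z'Z'^\top$ are obtained by centering the rows and columns of $-\frac12d\circ d$ and $-\frac12d'\circ d'$. Both have rank at most $m+c$, so the trace norm satisfies $\|\Gamma-\Gamma'\|_1\le\nu\epsilon^{2j}|C|$. Minimizing over orthogonal matrices $Q$,
$$\begin{aligned}\min_Q\|Z-Z'Q\|_F^2&=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'-2\|\Gamma^{1/2}\Gamma'^{1/2}\|_1\\&\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_1.\end{aligned}$$
The last step is the inequality of Powers and Størmer (1970). So some rigid motion $\rho$ of $\mathbb R^{m+c}$ satisfies
$$\|Y_a-\rho Y'_a\|_C\le\nu\epsilon^j.\tag{6}$$

**Step 2: both surfaces are graphs over one plane.** Call $\mathbb R^m\times\{0\}$ horizontal. All $Y_a$ and $Y'_a$ are within $O(K\epsilon^2)$ of this plane. By (6), the vertical component of $\rho^{-1}(\epsilon u_a,0)$ has root mean square $O(K\epsilon^2)$. This component is affine in $u_a$, so (5) shows that $\rho$ tilts the horizontal plane by an angle at most $\nu$. Inequality (6) also gives $\|\rho(0)\|\le3\epsilon$.

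Consider the map that sends $v$ to the horizontal component of $\rho(v,\phi_{X_i}(v))$. On $\|v\|\le10\epsilon$, its derivative is within $\nu$ of a fixed orthogonal matrix, and its higher derivatives are bounded. We may therefore invert it. This expresses a part of the moved surface, containing every $\rho Y'_a$, as the graph of a function $\psi$ on the ball of radius $5\epsilon$. This function has slope at most one and bounded derivatives up to order $j+1$. In particular,
$$\|\phi_S(\epsilon u_a)-\psi(\epsilon u_a)\|\le2\|Y_a-\rho Y'_a\|.\tag{7}$$

**Step 3: their derivatives agree.** Let $f$ be the Taylor polynomial of degree $j$ of $u\mapsto(\phi_S-\psi)(\epsilon u)$. The remainder on the unit ball is $O(K\epsilon^{j+1})$. By (6) and (7), $\|f(u_a)\|_C\le\nu\epsilon^j$, and then (5) gives $\|f\|\le\nu\epsilon^j$. For each $t\le j$, the derivatives of order $t$ of $\phi_S-\psi$ at zero are thus at most $\nu\epsilon^{j-t}\le\nu$.

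By the Lipschitz property in Section 2.1, $\phi_S$ is within $\nu$ of the shape of the graph of $\psi$ over zero. That is the shape of the graph of $\phi_{X_i}$ at a point within $O(\epsilon)$ of the origin. Hence $\Delta(\phi_S,\phi_{X_i})\le\nu+O(\epsilon)\le1/K$. ∎

> **Lemma A.5.** Let $K\to\infty$. Suppose an estimated metric space has, with high probability, one component for each component of $M$, within Gromov–Hausdorff distance $O(K^{-1/(2m)})$ of it. Then the diffeomorphism type of $M$ can be recovered with high probability.

*Proof.* Let $\mathcal C_B$ be the class of closed connected Riemannian $m$-manifolds with $|\mathrm{sec}|\le B$, diameter at most $B$ and injectivity radius at least $1/B$. By Cheeger–Gromov compactness (Petersen, 2016), there is $\delta_B>0$ such that members of $\mathcal C_B$ within distance $\delta_B$ are diffeomorphic.

For each estimated component, take the least integer $B$ such that a member of $\mathcal C_B$ lies within $K^{-1/(4m)}$ of it, and return that member. The true component qualifies with some fixed $B_0$. The two manifolds then lie in $\mathcal C_{B_0}$ at distance at most $2K^{-1/(4m)}<\delta_{B_0}$. ∎

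We turn to the lower bound. A vertex near a cut has at most half of its neighbors on the other side. Supplying a second candidate for that half makes at most a third of its edges false.

> **Lemma A.6.** Suppose $W_\alpha$ and $W_\beta$ differ by a regluing. They have embeddings $M_\alpha,M_\beta$ of unit volume whose uniform samples and errors can be coupled as follows. For every $\eta>1/3$, with high probability one graph with recorded lengths is an $\eta$-corruption for both.

*Proof.* **The embeddings.** Give $\Sigma$ a Riemannian metric invariant under the finite group $\langle\alpha,\beta\rangle$. Choose $\delta>0$ so that $\alpha$ and $\beta$ move every point by more than $3\delta$. Choose a finite invariant set $\Phi$ of smooth functions on $\Sigma$, each with support of diameter less than $\delta$, which together embed $\Sigma$ and have no common zero.

Fix a collar $\Sigma\times[0,1)$ in $W$. Let $h_1,h_2$ be smooth, compactly supported in $(-1,1)$, and equal to $1$ and $t$ respectively near zero. Define $F_\alpha$ on the collar by the coordinates
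$$f(x)h(t)+f(\alpha x)h(-t),\qquad f\in\Phi,\quad h\in\{h_1,h_2\},$$
and extend it by zero. The formula is invariant under $(x,t)\mapsto(\alpha x,-t)$, so $F_\alpha$ is smooth on $W_\alpha$.

If $x,y\in\Sigma$ are within $\delta$, then for each $f$, either $f$ or $f\circ\alpha$ vanishes at both points. The invariance of $\Phi$ gives
$$\|F_\alpha(x,t)-F_\alpha(y,t')\|^2=\sum_{f,h}\sum_\pm\big(f(x)h(\pm t)-f(y)h(\pm t')\big)^2.\tag{8}$$
The right side does not depend on $\alpha$.

By (8), $F_\alpha$ is an immersion along the seam $t=0$. It is also injective on the seam. Indeed, suppose $F_\alpha(x,0)=F_\alpha(y,0)$ and choose $f$ with $f(x)\ne0$. Then $y$ or $\alpha y$ lies in the support of $f$, and (8) shows that this point equals $x$. So $F_\alpha$ embeds a neighborhood of the seam.

Define $F_\beta$ in the same way. Append to both maps the same Whitney bump-function coordinates, supported in the interior of $W$, so that both become embeddings. By (8), pairs that are sufficiently close in $W$ have the same Euclidean distance in both embeddings. In particular, the two induce the same Riemannian metric on $W$.

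Since $\beta x\notin\{x,\alpha x\}$, the geodesic distance in $M_\alpha$ between $x$ and $\beta x$ has a positive lower bound on $\Sigma$. The same holds with $\alpha$ and $\beta$ exchanged. Append one more common coordinate $\lambda z$, where $z$ is supported in the interior of $W$ and has a nondegenerate critical point. This does not decrease geodesic distances, and both values of $r_0$ tend to zero as $\lambda\to\infty$. For large $\lambda$, every pair $x,\beta x$ is therefore far in $M_\alpha$, and every pair $x,\alpha x$ is far in $M_\beta$. Finally, rescale both embeddings by the same factor to have unit volume.

**The coupling.** Draw one uniform sample from $W$, and use the same errors $\xi_{ab}$ for both manifolds. By compactness, as $\epsilon\to0$ each clean edge of $M_\alpha$ is of one of two kinds. An *inner* edge has endpoints at distance $o(1)$ in $W$. An *$\alpha$-crossing* edge has endpoints within $o(1)$ of $x$ and $\alpha x$, for some $x\in\Sigma$. The same holds for $\beta$.

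The inner edges and their lengths are identical in the two clean graphs. The $\beta$-crossing edges join far points of $M_\alpha$, and conversely. So the union of the two clean graphs is a corruption of each.

Let $\omega$ be the volume of the unit $m$-ball. At scale $\epsilon$, the manifolds converge uniformly to planes and the seams to hyperplanes. The part of an $\epsilon$-ball lying across the seam from its center thus has volume at most $(1/2+o(1))\omega\epsilon^m$. By the Chernoff bound, with high probability every vertex has $(1+o(1))\omega\Lambda$ edges in each clean graph, and at most $(1/2+o(1))\omega\Lambda$ crossing edges of each kind. The fraction of shortcuts is at most $1/3+o(1)$ for either manifold. ∎

> **Lemma A.7.** Nonempty closed $m$-manifolds $N,N'$ with $\chi(N)=\chi(N')$ satisfy $N\sim N'$.

*Proof.* Suppose $\partial W$ consists of four copies of one manifold. Changing the way they are paired is a regluing, even if one of the new identifications is twisted by an involution. Every move below has this form.

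The relation $\sim$ respects disjoint unions. Let $\mathcal G$ be the group completion of the monoid of its classes, and put $\sigma=[S^m]$. Since $\chi(W_\alpha)=\chi(W)-\chi(\Sigma)/2$, the Euler characteristic defines a homomorphism on $\mathcal G$. We first prove $[N]=[N']$, and then remove the group completion.

**Step 1: mapping tori of involutions vanish.** Cut $F\times S^1$ into two cylinders. Closing each separately gives two copies of $F\times S^1$, so $[F\times S^1]=0$. The remaining pairing, twisted by an involution of $F$, gives the mapping torus of that involution. Its class is therefore zero too.

**Step 2: cobordant manifolds differ by spheres.** Let $B$ arise from $A$ by surgery on $S^t\times D^{m-t}$, where $0\le t<m$. Cut $S^m$ into $S^t\times D^{m-t}$ and $D^{t+1}\times S^{m-t-1}$. Exchanging pieces gives
$$A\sqcup S^m\sim B\sqcup(S^t\times S^{m-t}).\tag{9}$$
Put $b_t=[S^t\times S^{m-t}]$. The standard surgery on $A=S^m$ gives $b_t+b_{t+1}=2\sigma$. Since $b_0=2\sigma$, we have $b_t=2\sigma$ for even $t$ and $b_t=0$ for odd $t$.

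So every surgery changes the class by $\pm\sigma$, as does the birth or death of a sphere. By handle decomposition, cobordant manifolds differ by a multiple of $\sigma$.

If $m$ is odd, then $2\sigma=b_m=0$. Moreover, $\mathbb{RP}^{m+1}$ is a cobordism from the empty manifold to itself with $m+2$ handles, an odd number. Hence $\sigma=0$ for odd $m$.

**Step 3: a manifold with even Euler characteristic is cobordant to a mapping torus of an involution.** By Thom (1954), the unoriented cobordism ring is polynomial over $\mathbb Z/2$, with one generator in each dimension $d$ not of the form $2^i-1$. Any indecomposable class can serve as that generator. We use $\mathbb{RP}^2$ in dimension two.

For $t\ge2$, let $P(a_1,\dots,a_t)$ be the projectivization of the sum of the tautological line bundles over $\prod_i\mathbb{RP}^{a_i}$. It has dimension $d=\sum_ia_i+t-1$. By Stong (1973), it is indecomposable exactly when $\sum_i\binom{d-1}{a_i}$ is odd. If $a_1=1$, it is the mapping torus of the involution that negates the first summand.

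For even $d\ge4$, take $(1,1,0,\dots,0)$ with $t=d-1$. The sum is $2(d-1)+(d-3)$, which is odd.

For $d=2v+1$ not of the form $2^i-1$, there is $0<b<v$ with $\binom vb$ even. Take $(1,2b,0,\dots,0)$ with $t=d-2b$. The sum is $2v+\binom{2v}{2b}+t-2$, which is odd by Lucas's theorem.

Thus all generators other than $\mathbb{RP}^2$ may be taken to be mapping tori of involutions. Such mapping tori have $\chi=0$, and they are closed under disjoint union and under products with any closed manifold. The only remaining monomials are powers of $\mathbb{RP}^2$, which have $\chi=1$. The parity of $\chi$ is a cobordism invariant, so the claim follows.

**Step 4: equality in $\mathcal G$.** Since $\chi(N\sqcup N')$ is even, Step 3 shows that $N$ is cobordant to the disjoint union of $N'$ and a mapping torus of an involution. By Steps 1 and 2, $[N]-[N']$ is a multiple of $\sigma$. For odd $m$, we have $\sigma=0$. For even $m$, applying $\chi$ shows that the multiple is zero. So $N\sqcup X\sim N'\sqcup X$ for some closed manifold $X$.

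**Step 5: cancellation.** Put $T=S^{m-1}\times S^1$. For every nonempty $A$, we have $A\sim A\sqcup T$: cut an annulus out of a coordinate ball, close the gap, and glue the two ends of the annulus together. By (9) with $t=0$, or directly by exchanging discs, there is a further move
$$T\sqcup T\sim(T\#T)\sqcup S^m.$$
Explicitly, remove a disc from each copy of $T$, glue the two complements, and glue the two discs. So enough copies of $T$ yield any desired number of spheres, along with other components.

A handle decomposition of $X\times[0,1]$ without top handles builds $X\sqcup X$ from spheres by surgeries. By (9), each surgery can be performed at the cost of one more sphere. Hence a disjoint union of copies of $T$ is equivalent to $X\sqcup Y$ for some $Y$. Therefore
$$N\sim N\sqcup X\sqcup Y\sim N'\sqcup X\sqcup Y\sim N'.\qquad∎$$

### A.3 Propositions

*Proof of Proposition 1.* Let $\tau$ be the number of monomials of degree between $2$ and $j$. Once the first derivatives are fixed, a shape is described by $\tau$ freely varying vectors in $\mathbb R^{D-m}$.

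Their Gram matrices form a set of dimension at least $\tau$. The dimension is at least $3\tau-3$ if both $\tau$ and $D-m$ are at least three. The orbits of $O(D-m)$ are the fibers of the Gram map, and generic orbits have maximal dimension. So every orbit has at least this codimension. Allowing $O(m)$ to act lowers the codimension by at most $m(m-1)/2$.

The pairs of $j$-jets with the same shape form a set that is semialgebraic in charts. By the preceding count, its codimension is at least:

- $3$, if $m=1$ and $j=4$;
- $m+m(m+1)(m+2)/6$, if $m\ge2$ and $j=3$;
- $m^2+2m-3$, if $m\ge2$, $D\ge m+3$ and $j=2$.

Each number exceeds $2m$. Apply the multijet transversality theorem (Golubitsky and Guillemin, 1973) to the strata of this set. A residual set of immersions avoids it at all pairs of distinct points. Since $j$-asymmetry implies $(j+1)$-asymmetry, this proves the generic statements.

For the analytic statement, consider the triples $(p,q,\rho)$ in which $d_M(p,q)\ge L$, the rigid motion $\rho$ sends $p$ to $q$, and $\rho M$ agrees with $M$ to order $j$ at $q$. These sets are compact and decrease with $j$. If all are nonempty, some triple has contact of infinite order. Analytic continuation then gives $\rho M=M$, which is a nontrivial symmetry. ∎

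*Proof of Proposition 2.* A closed connected Riemannian $m$-manifold can be partitioned, for large $J$, into $J$ cells of equal volume and diameter $O(J^{-1/m})$ (Gigante and Leopardi, 2017). Partition both manifolds in this way, with the same $J=O(\epsilon^{-m})$ and with diameters at most $\epsilon$.

Say that two distinct cells *touch* if they are within $2\epsilon$, and are *close* if they contain a pair of points that is not far. For small $\epsilon$, touching cells are close. A cell touches at most $t=O(1)$ others and is close to at most $t'=O(L^mJ)$ others. Here $L$ is the larger of the two thresholds, and the constants depend only on the Riemannian metrics.

Take Nash embeddings, and wind one nonconstant coordinate of each along a unit-speed helix of large curvature. This preserves the metrics and makes $L$ as small as we wish. We may therefore assume $1+t'+4tt'<J$.

Given a bijection between the two sets of cells, call a pair *bad* if it touches in one manifold and is close in the other. Following Sauer and Spencer (1978), choose a bijection with the fewest bad pairs. Suppose a cell $a$ is in a bad pair, and exchange the images of $a$ and another cell $b$. For all but at most $1+t'+4tt'$ choices of $b$, neither cell is then in a bad pair. This contradicts minimality, so there are no bad pairs.

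Couple the samples so that each vertex falls in corresponding cells. Two vertices in the same cell are joined in both clean graphs. Every other clean edge of either graph joins far points of the other manifold. So the union of the edge sets underlies a corruption of each. ∎

*Proof of Proposition 3.* Take $K=\lfloor\log(1/\Theta)\rfloor$. Let $G'$ consist of the edges $ab$ of $G$ with
$$|\mathcal N[a]\cap\mathcal N[b]|\ge\tfrac23\max\big(|\mathcal N[a]|,|\mathcal N[b]|\big).$$
If $ab$ is a shortcut, then by (1) every vertex in the intersection is joined to $a$ or $b$ by a shortcut. The ratio of the intersection to the maximum is then at most $2\eta<2/3$. So $G'\subseteq G_0$.

Fix $\gamma\in(0,1)$ with $(1-\eta)(1-\gamma)^m>2/3$. If $d_M(X_a,X_b)\le\gamma\epsilon$, the intersection contains every sample point within $(1-\gamma)\epsilon$ of $X_a$. Also $|\mathcal N[a]|\le|\mathcal N_0[a]|/(1-\eta)$ for every $a$. By the Chernoff bound, with high probability all such pairs belong to $G'$.

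We claim that $\mathcal N_0[a]$ is the component of $a$ in the subgraph of $G'$ induced on $\mathcal N[a]$. By (1), a clean edge cannot join $\mathcal N_0[a]$ to a vertex far from $a$, so the component is no larger. Conversely, let $b\in\mathcal N_0[a]$. Divide a minimizing geodesic from $X_a$ to $X_b$ into $\lceil3/\gamma\rceil$ equal parts, and replace the interior division points by sample points within $r=o(\epsilon)$. This gives a walk in $G'$ that stays in $\mathcal N_0[a]$.

So $G_0$ is recovered exactly. Each of its edges spans geodesic distance at most $\ell$, and any geodesic can be followed with steps of length $\epsilon-2r$. Hence $\epsilon$ times its hop metric approximates $d_M$ within $O(K^{-1/(2m)})$. Lemma A.5 gives the diffeomorphism type, and with it every invariant. ∎
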